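\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dem}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eb}{\epsilon_b}
\newcommand{\en}{\epsilon_n}
\newcommand{\ef}{\epsilon_f}
\newcommand{\es}{\epsilon_s}
\newcommand{\cmin}{c_{\min}}

\title{Dynamic Combinatorial Assignment: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Nguyen, Teytelboym and Vardi (2023) on their online combinatorial assignment mechanism (OCAM). With nearly equal budgets, the OCAM is group-strategyproof up to one object and, outside an initial sample, envy-free up to one object. With random arrivals and large capacities, it also clears markets approximately in every period after a warm-up that outlasts the sample, with high probability. Our proof compares the sample directly with the agents who have arrived so far. The comparison is linear in the demands of the types, so it only needs to be checked at the vertices of a cube. A single Chernoff bound then replaces the three concentration inequalities of the original proof. The argument keeps the original constants and reduces the $\sqrt n\log n$ term in the capacity requirement for $n$ agents to $O(\log n)$.
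\end{abstract}

\section{Introduction}

Resettlement agencies, daycare systems and airports must hand out bundles of indivisible objects as requests come in, and must do so without payments. Competitive equilibrium from equal incomes (CEEI) is a natural benchmark for such problems \citep{varian}, but indivisibilities can prevent it from existing. \citet{budish} recovered existence in static markets by letting budgets differ slightly and markets clear approximately.

\citet{ntv}, henceforth NTV, brought this approach to markets in which agents arrive over time. Their \emph{online combinatorial assignment mechanism} (OCAM) serves an initial sample by serial dictatorship. It then finds prices and random budgets that clear the sample's market in expectation, and applies them to everyone else. Their main result is that, when budgets are close enough to equal, the OCAM is group-strategyproof up to one object and envy-free up to one object outside the sample. With random arrivals and large capacities, its outcome is also, with high probability, a \emph{dynamic approximate CEEI} (DACEEI): after a warm-up, cumulative demand approximately clears the market in every period.

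The difficulty lies in the last claim, for two reasons. First, prices and budgets are fitted to the sample, so demand in the sample is not an unbiased estimate of later demand. Second, markets must clear along the entire arrival sequence. NTV proceed in four stages. They pass from the sample to the whole population, using a Bernstein-type inequality and a union bound over the equilibria of all possible samples. They pass from expected to realized demand with a Chernoff bound. They return from the population to the first $k$ arrivals with a Serfling-type maximal inequality. Finally, they exchange a fictitious allocation to the sample for the actual one.

We shorten this route with two observations.
\begin{enumerate}
\item \emph{The whole population is not needed.} The sample is a uniformly random subset of the first $k$ arrivals, so the two can be compared directly. This removes the return trip and the maximal inequality.
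\item \emph{The equilibria need not be enumerated.} Whatever the prices and budgets, demand for a good is described by one number in $[0,1]$ for each type, that is, by a point of a cube. We express ``the sample is representative'' by inequalities that are linear in this point. If they hold at the vertices, they hold at every point, including one chosen after the mechanism has run.
\end{enumerate}
The proof of market-clearing thus consists of one union bound and a few lines of deterministic arithmetic. It treats excess demand and excess supply together. The only substantial outside results used in the paper are Brouwer's fixed point theorem and Hoeffding's comparison of sampling with and without replacement.

Theorem~\ref{thm:main} contains NTV's theorem with the same mechanism and constants. Its DACEEI claim requires the sample to end before the warm-up does. NTV leave this condition implicit, and we show that the claim is false without it. The shorter argument also gives more. With $n$ agents, $m$ goods and $\tau$ types, NTV require capacities proportional to $\tau\log s+\log m+\sqrt n\log n$, where $s$ is the sample size. We show that $\tau\log 2+\log m+\log(3n^2)$ suffices, with the same factor of proportionality.

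\subsection{Related literature}

We draw on three lines of work. The first concerns pseudomarkets \citep{varian,hz,budish}. The model, the solution concepts and the mechanism below are all due to NTV, whose proof is the only earlier one we know of. They obtain the sample's equilibrium from auxiliary utilities and a pseudoequilibrium theorem of \citet{nv}. Later, \citet[Theorem~1]{ceri} observed that continuously distributed budgets make expected demand continuous, so that a standard fixed-point argument applies. Our existence proof is that argument for uniform budgets, followed by NTV's rule for attaching a budget to a bundle. Our treatment of envy and incentives condenses arguments of \citet[Theorem~3]{budish} and NTV. We include these parts for completeness, and our contribution is the proof of market-clearing. \citet{highsmith} studies a different online pseudomarket, with unit demand and known arrival distributions.

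The second line learns prices from a sample. \citet{dh}, \citet{awy} and \citet{mr} do so under random arrivals, with union bounds over the allocation rules that prices can induce. Treating one prefix of the arrivals as a random subset of a longer one is familiar from the doubling algorithm of \citet{awy}. More recently, \citet{tw} obtain uniform convergence over price vectors by bounding a pseudo-dimension. Our probabilistic argument uses no property of prices.

The third line estimates distributions on a finite set. A union bound over all subsets is the classical device behind the Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{vw}. We use that device with an error term that is affine in the mean. This preserves linearity while giving the relative accuracy needed for scarce goods.

\section{Model}

Let $M$ be a set of $m$ goods and $N$ a set of $n$ agents. Good $j$ has capacity $c^j\in\mathbb N$, and $\cmin=\min_j c^j$. Agents arrive in an order $\pi$, and ``agent $i$'' means the $i$th arrival.

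A \emph{bundle} is a vector $\x\in\{0,1\}^m$, and $(\x-\e^j)^+$ is what remains of $\x$ once good $j$ is taken out. The \emph{type} $\theta_i$ of agent $i$ consists of a set $\Psi_i\ni\zero$ of feasible bundles and a strict ranking $\succ_i$ of $\Psi_i$ with $\zero$ last. Infeasible bundles are worse than $\zero$, and $\succeq_i$ means ``preferred or equal.'' Let $\Theta$ be any fixed finite set that contains the true types of all agents, and let $\tau=|\Theta|$. An \emph{economy} specifies the goods, capacities, agents, types and arrival order. A \emph{mechanism} maps reported types to a random allocation $(\x_1,\dots,\x_n)$.

For prices $\p\in\mathbb R^m_{+}$ and a budget $b\ge0$, the \emph{demand} $\dem_\theta(\p,b)$ is the feasible bundle that type $\theta$ ranks highest among those with $\p\cdot\x\le b$. Superscripts index goods, and logarithms are natural.

\section{DACEEI}

NTV's solution concept has three parameters. The spread of the budgets is $\eb$, the length of the warm-up is $\en n$, and the tolerance for market-clearing is $\ef$.

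\begin{definition}\label{def:daceei}
Bundles $(\x_i)$, budgets $(b_i)$ and prices $\p$ form an \emph{$(\eb,\en,\ef)$-DACEEI} if, for every integer $k\in[\en n,n]$ and every good $j$,
\begin{enumerate}[label=(\roman*)]
\item $\x_k=\dem_{\theta_k}(\p,b_k)$;
\item $1-\eb\le b_k\le1$;
\item $\sum_{i\le k}x_i^j\le(1+\ef)\,kc^j/n$;
\item $\sum_{i\le k}x_i^j\ge(1-\ef)\,kc^j/n$ whenever $p^j>0$.
\end{enumerate}
\end{definition}

\subsection{Properties of DACEEI}

The relevant notion of fairness is that of \citet{budish}.

\begin{definition}
An allocation is \emph{envy-free up to one object} for a group $G$ if, for all $i,i'\in G$, either $\x_i\succeq_i\x_{i'}$ or $\x_i\succeq_i(\x_{i'}-\e^j)^+$ for some good $j$.
\end{definition}

When $\eb<1/m$, a DACEEI has this property for the agents in $[\en n,n]$. The reason is the following fact, which will also deliver the incentive guarantee.

\begin{proposition}\label{prop:one}
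Let $\eb<1/m$, $b\ge1-\eb$ and $\p\in\mathbb R^m_+$. For every agent $i$ and every bundle $\x$ with $\p\cdot\x\le1$, there is a good $j$ such that $\dem_{\theta_i}(\p,b)\succeq_i(\x-\e^j)^+$.
\end{proposition}

\begin{proof}
Choose $j$ to maximize $p^jx^j$. Then $(\x-\e^j)^+$ costs at most $(1-\frac1m)\,\p\cdot\x\le b$, so it is affordable.
\end{proof}

\section{Implementation of DACEEI}

We first describe the static equilibrium that the OCAM computes, then the mechanism, and then its guarantees. The remaining proofs are in the Appendix.

\subsection{ECEEI}

\begin{definition}\label{def:eceei}
Take a finite set $S$ of agents, real capacities $a^j\ge0$, and $\epsilon\in(0,1)$. An \emph{$\epsilon$-expected CEEI} ($\epsilon$-ECEEI) consists of prices $\p\in\mathbb R^m_+$ and, for each type $\theta$ present in $S$, a discrete random budget $\B_\theta\in[1-\epsilon,1]$, such that for every good $j$,
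\[
\sum_{i\in S}\E\big[d^j_{\theta_i}(\p,\B_{\theta_i})\big]\le a^j,
\qquad\text{with equality if }p^j>0.
\]
\end{definition}

We index budgets by types because the OCAM requires agents of one type to share a budget distribution.

\begin{theorem}[NTV]\label{thm:exist}
An $\epsilon$-ECEEI exists for every finite set of agents, all nonnegative real capacities and every $\epsilon\in(0,1)$.
\end{theorem}

\subsection{The online combinatorial assignment mechanism (OCAM)}

Put
\[
\es=\frac{\ef\en}{4},\qquad s=\es n.
\]
The first $s$ agents are the \emph{sample}. Like NTV, we take $s$ to be an integer between $1$ and $n$. The mechanism runs as follows on the reported types.
\begin{enumerate}
\item Reserve $\es c^j$ units of each good $j$. Each sample agent in turn receives her best feasible bundle that fits within what is left of the reserve. She is also given an arbitrary budget in $[1-\eb,1]$, which does not affect her bundle.
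\item Let $\Theta_S$ be the set of types in the sample. Select an $\eb$-ECEEI $\big(\p,(\B_\theta)_{\theta\in\Theta_S}\big)$ for the sample with capacities $\es c^j$.
\item Each agent $i>s$ receives $\x_i=\dem_{\theta_i}(\p,b_i)$. If $\theta_i\in\Theta_S$, her budget $b_i$ is a fresh independent draw of $\B_{\theta_i}$. Otherwise it is an arbitrary number in $[1-\eb,1]$.
\end{enumerate}
The selection in the second step can be any fixed function of the sample's reports. In particular, it can be the equilibrium that NTV construct. The arbitrary budgets can differ between agents of the same type and can depend on the history.

\subsection{Properties of the OCAM}

NTV's incentive property compares realized bundles for a fixed arrival order. Call a bundle \emph{possible} for an agent if she receives it with positive probability.

\begin{definition}\label{def:gsp}
A mechanism is \emph{group-strategyproof up to one object} if the following holds for every group $G$, every joint misreport by $G$, and all fixed reports of the others. Let $\x_i$ range over the bundles possible for $i$ when $G$ is truthful, and $\x_i'$ over those possible when $G$ misreports. Then either
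\begin{enumerate}[label=(\roman*)]
\item some $i\in G$ has $\x_i\succeq_i\x_i'$ for all $\x_i$ and $\x_i'$; or
\item for all $i\in G$ and all $\x_i$ and $\x_i'$, some good $j$ satisfies $\x_i\succeq_i(\x_i'-\e^j)^+$.
\end{enumerate}
\end{definition}

For market-clearing, NTV impose two assumptions.

\begin{assumption}\label{ass:order}
The arrival order $\pi$ is uniformly random.
\end{assumption}

\begin{assumption}\label{ass:cap}
$\displaystyle \cmin\ge\frac{70\,(\tau\log s+\log m+\sqrt n\log n)}{\es\ef^2}$.
\end{assumption}

Parts (a), (b) and (d) below make up NTV's Theorem~2. Part (c) is the sharper estimate that our proof produces.

\begin{theorem}\label{thm:main}
Take any economy, $0<\eb<1/m$, and $\ef,\en>0$ with $s\in\{1,\dots,n\}$. For every arrival order, the OCAM is
\begin{enumerate}[label=(\alph*)]
\item group-strategyproof up to one object;
\item envy-free up to one object for the $(1-\es)n$ agents outside the sample.
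\end{enumerate}
Suppose also that $\ef<4$ and that Assumption~\ref{ass:order} holds. Under truthful reports, the probability that the output is not an $(\eb,\en,\ef)$-DACEEI is
\begin{enumerate}[label=(\alph*),start=3]
\item at most $\rho:=2n\,(2^\tau+m)\exp\!\big(-\es\ef^2\,\cmin/70\big)$;
\item at most $1/n$ if Assumption~\ref{ass:cap} holds.
\end{enumerate}
\end{theorem}

The condition $\ef<4$ says exactly that $s<\en n$, so that the serial dictatorship is over before Definition~\ref{def:daceei} starts to apply. It is not written in NTV's statement, but that statement needs it.\footnote{Given $\ef\ge4$, let $\en=2/\ef$, so that $s=n/2\ge\en n$. Let $n$ be a large multiple of $4$, and let there be one good, wanted by all, with capacity $n/2$. Assumption~\ref{ass:cap} holds. The reserve is $n/4$, so agent $s$ receives nothing. Every ECEEI price is at most $1$, so condition (i) of Definition~\ref{def:daceei} fails with certainty if her arbitrary budget is set to $1$.}

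Since $2(2^\tau+m)\le3\cdot2^\tau m$, part (c) shows that the conclusion of (d) still holds if Assumption~\ref{ass:cap} is replaced by
\[
\cmin\ge\frac{70\,\big(\tau\log2+\log m+\log(3n^2)\big)}{\es\ef^2}.
\]
NTV include the $\sqrt n$ term in order to clear markets along the whole arrival sequence and not only at the end. It turns out that this guarantee does not require it.

\section{Conclusion}

The OCAM clears markets because a random sample represents every set of types among the first $k$ arrivals, and because independent budget draws average out. Under the hypotheses of Theorem~\ref{thm:main}(c), with $\tau$, $m$ and the error parameters fixed, capacities logarithmic in $n$ are enough.

The requirement is still linear in the number of types. Our argument allows any ECEEI and ignores how demand responds to prices. It would be useful to know how far the dependence on $\tau$ can be reduced when all agents draw budgets from one common distribution.

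\newpage
\appendix
\begin{center}
{\bf\huge APPENDIX}
\end{center}

\section{Proof of Theorem~\ref{thm:exist}: Existence of ECEEI}

\begin{proof}
Give every agent a budget $U$ that is uniform on $[1-\epsilon,1]$, with distribution function $F$. Agent $i$ demands the feasible bundle $\x$ exactly when she can afford $\x$ and nothing better. This has probability
\[
\Big(\min_{\x'\succ_i\x}F(\p\cdot\x')-F(\p\cdot\x)\Big)^+,
\]
where an empty minimum is $1$. The expression is continuous in $\p$. Hence so is the expected excess demand $z^j(\p)=\sum_{i\in S}\E[d^j_{\theta_i}(\p,U)]-a^j$.

By Brouwer's theorem, a continuous map from $[0,2]^m$ to itself has a fixed point. So there is a $\p$ with
\[
p^j=\min\big\{2,\ (p^j+z^j(\p))^+\big\}\qquad\text{for all }j.
\]
If $z^j(\p)>0$, then $p^j=2$. Nobody can afford good $j$ at that price, so $z^j(\p)\le0$, a contradiction. If $z^j(\p)<0$, then $p^j=0$. Thus markets clear in expectation.

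To make the budgets discrete, let $\B_\theta=\max\{1-\epsilon,\ \p\cdot\dem_\theta(\p,U)\}$. This takes finitely many values and lies in $[1-\epsilon,U]$. It still pays for $\dem_\theta(\p,U)$, so demand is unchanged.
\end{proof}

\section{A Concentration Inequality}

We use the Chernoff bound in a form whose error term is affine in the mean. A random variable is \emph{hypergeometric} if it counts the marked elements in a uniformly random subset, of given size, of a finite set.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $Z$ be hypergeometric or a sum of independent Bernoulli variables, with mean $\nu$. For $0<\delta\le\frac12$ and $\ell\ge0$,
\[
\Pr\big[\,|Z-\nu|>\delta(\nu+\ell)\,\big]\le2\exp\!\big(-\tfrac32\delta^2\ell\big).
\]
\end{lemma}

\begin{proof}
For independent Bernoulli variables, $1+t\le e^t$ gives $\E e^{\lambda Z}\le\exp(\nu(e^\lambda-1))$ for all real $\lambda$. The hypergeometric case follows from \citet[Theorem~4]{hoeffding}: if $Z$ and $Z'$ are sums of equally many uniform draws from a finite list of numbers, without and with replacement respectively, then $\E g(Z)\le\E g(Z')$ for every continuous convex $g$.

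Take $\lambda=\pm\frac32\delta$. Since $|\lambda|\le\frac34$,
\[
e^\lambda-1-\lambda\le\frac{\lambda^2}{2}\sum_{r\ge0}\Big(\frac{|\lambda|}{3}\Big)^r\le\frac23\lambda^2=\frac32\delta^2 .
\]
So $\E e^{\lambda(Z-\nu)}\le\exp(\frac32\delta^2\nu)$. By Markov's inequality, each tail has probability at most $\exp\big(\frac32\delta^2\nu-\frac32\delta^2(\nu+\ell)\big)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We begin with fairness and incentives.

\begin{proof}[Proof of parts (a) and (b)]
The agents after the sample face common prices, have budgets of at least $1-\eb$, and receive bundles that cost at most $1$. Proposition~\ref{prop:one} gives (b).

For (a), suppose first that $G$ contains a sample agent, and consider its earliest member. Her predecessors are outside $G$, so she finds the same remaining reserve whether or not $G$ misreports. Truthtelling gives her the best bundle that fits, so Definition~\ref{def:gsp}(i) holds. If $G$ contains no sample agent, its reports do not affect $\p$. Any bundle that a member obtains by misreporting costs at most $1$ at these prices, so Proposition~\ref{prop:one} gives Definition~\ref{def:gsp}(ii).
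\end{proof}

From now on, reports are truthful, $\ef<4$, and Assumption~\ref{ass:order} holds. The index $k$ ranges over the integers in $[\en n,n]$. Put
\[
\delta=\frac{\ef}{10}<\frac25,\qquad \ell=\es\cmin,\qquad q_k=\frac sk\le\frac{\ef}{4}<1 .
\]
Since $k>s$, conditions (i) and (ii) of Definition~\ref{def:daceei} hold by construction. It remains to establish (iii) and (iv).

\subsection{Step 1: The union bound}

For $y\in[0,1]^\Theta$ and $t\le n$, write $Y_t(y)=\sum_{i\le t}y(\theta_i)$. Let $Z_k^j$ count the agents $i$ with $s<i\le k$ and $\theta_i\in\Theta_S$ who receive good $j$, and let $\nu_k^j=\E[Z_k^j\mid\pi]$.

\begin{lemma}\label{lem:event}
With probability at least $1-\rho$, the following hold for all $k$:
\begin{align}
|Y_s(y)-q_kY_k(y)|&\le\delta\,\big(q_kY_k(y)+\ell\big)&&\text{for all }y\in[0,1]^\Theta,\label{eq:sample}\\
|Z_k^j-\nu_k^j|&\le\delta\,(\nu_k^j+\ell)&&\text{for all }j\in M.\label{eq:draws}
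\end{align}
\end{lemma}

\begin{proof}
For a given arrival order, \eqref{eq:sample} is a pair of linear inequalities in $y$. It therefore holds on the whole cube once it holds at the $2^\tau$ vertices. Fix a vertex $y\in\{0,1\}^\Theta$ and condition on the set of the first $k$ agents. The sample is a uniformly random $s$-element subset of this set, so $Y_s(y)$ is hypergeometric with mean $q_kY_k(y)$.

For \eqref{eq:draws}, condition on $\pi$. This fixes the ECEEI, so $Z_k^j$ is a sum of independent Bernoulli variables with mean $\nu_k^j$.

We thus need at most $n(2^\tau+m)$ events to occur. By Lemma~\ref{lem:chernoff}, each fails with probability at most $2\exp(-\frac{3}{200}\ef^2\ell)\le2\exp(-\ef^2\ell/70)$.
\end{proof}

\subsection{Step 2: Market-clearing}

This step is deterministic. Because \eqref{eq:sample} holds for every $y$, we are free to choose $y$ after seeing the outcome.

\begin{lemma}\label{lem:clear}
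In any run of the OCAM in which \eqref{eq:sample} and \eqref{eq:draws} hold for all $k$, conditions (iii) and (iv) of Definition~\ref{def:daceei} are satisfied.
\end{lemma}

\begin{proof}
Fix $k$ and $j$. Write $q=q_k$, let $X=\sum_{i\le k}x_i^j$ be the consumption so far, and let $T=kc^j/n$ be its target. Then $\ell\le\es c^j=qT\le T$.

For $\theta\in\Theta_S$, let $y(\theta)$ be the probability that type $\theta$ demands $j$ in the selected ECEEI. For $\theta\notin\Theta_S$, let $y(\theta)$ be the fraction of the type-$\theta$ agents among the first $k$ who actually received $j$, or $0$ if there are none. Put
\[
\mu=Y_k(y),\qquad D=Y_s(y)/q .
\]
Since $Y_s(y)$ is the sample's expected demand in the ECEEI, Definition~\ref{def:eceei} gives
\begin{equation}\label{eq:D}
D\le T,\qquad\text{with equality if }p^j>0 .
\end{equation}
Dividing \eqref{eq:sample} by $q$ gives
\begin{equation}\label{eq:Dmu}
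|D-\mu|\le\delta(\mu+T).
\end{equation}
In particular $\mu\le T+\delta(\mu+T)$, so $\mu+T\le2T/(1-\delta)\le\frac{10}{3}T$.

Now split $X-\mu=\sum_{i\le k}\big(x_i^j-y(\theta_i)\big)$ over three groups of agents.
\begin{itemize}
\item The sample contributes its actual consumption minus $Y_s(y)$. Both numbers lie in $[0,qT]$, so they differ by at most $qT$.
\item Later agents with types in $\Theta_S$ contribute $Z_k^j-\nu_k^j$. By \eqref{eq:draws} and $\nu_k^j\le\mu$, its absolute value is at most $\delta(\mu+T)$.
\item Agents with types outside $\Theta_S$ contribute $0$, by the choice of $y$.
\end{itemize}
Together with \eqref{eq:Dmu}, this yields
\[
|X-D|\le qT+2\delta(\mu+T)\le\Big(\frac14+\frac23\Big)\ef T\le\ef T .
\]
By \eqref{eq:D}, we have $X\le(1+\ef)T$, and also $X\ge(1-\ef)T$ if $p^j>0$.
\end{proof}

\subsection{Step 3: Completing the proof}

\begin{proof}[Proof of parts (c) and (d)]
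Lemmas~\ref{lem:event} and~\ref{lem:clear} give (c). For (d), we may assume $n\ge2$, since the bound is vacuous for $n=1$.

If $s\ge6$, substituting Assumption~\ref{ass:cap} into (c) and using $n\ge s$ gives
\[
\rho\le2n\cdot\frac{2^\tau+m}{s^\tau m}\cdot n^{-\sqrt n}\le2n\cdot\frac3s\cdot n^{-2}\le\frac1n .
\]
If $s\le5$, Assumption~\ref{ass:cap} gives $\es\cmin\ge\frac{70}{16}\sqrt n\log2>3\sqrt s>s$, that is, $\cmin>n$. Condition (iii) then always holds, because $k$ agents consume at most $k$ units of a good. The sample's expected demand for good $j$ is at most $s<\es c^j$, so every price is zero and (iv) is vacuous.
\end{proof}

\end{document}
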